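# Riemannian Regression Beyond the Cut Locus: A Dichotomy for Symmetric Spaces with Gaussian Tangent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian ordinary least squares regresses the logarithm of a manifold-valued response on tangent-space covariates. Its theory confines the responses to an injectivity ball, because outside that ball the correct branch of the logarithm is unknown. We determine when this restriction can be dropped for the model $Y=\mathrm{Exp}_\mu(Z^\top\beta+\tau\xi)$ on a fixed Riemannian symmetric space. Here $\xi$ is standard Gaussian, the base point $\mu$ is known, and the unknown noise level $\tau$ lies in a fixed compact subinterval of $(0,\infty)$.

If the fundamental group is finite, as for $S^2$ and $\mathrm{SO}(3)$, the model is identifiable however often the signal winds around the manifold. For every bounded full-rank design, a polynomial-time estimator attains the Euclidean rate and gives valid, asymptotically efficient $t$- and Wald tests. The required sample size is polynomial in the number of coefficients, the bounds on the design and coefficients, and the conditioning of the design. If the fundamental group is infinite, as for tori, identifiability fails for some designs. Even with Gaussian covariates, a polynomial-time test of one coefficient would then yield a polynomial-time quantum algorithm for worst-case lattice problems.

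## 1 Introduction

A regression for directions, rotations or tensors should tell its user which covariates matter. Chen, Huang and Zeng (2026) provide such a tool in Riemannian ordinary least squares (ROLS). They lift the response and the predictors to one tangent space, solve the normal equations, and test each coefficient. Their guarantees require the responses to lie in a small geodesic ball. They also show that the coefficients can depend on the branch of the logarithm, and their experiment on $S^2$ deteriorates sharply as the data spread.

This leaves a basic question. Once the signal passes the cut locus, is the information about the coefficients lost, or is it only missed by the principal logarithm? Every observation then carries an unknown winding number, so even an identifiable model might require an exponential search.

Existing results do not settle this. Geodesic regression and its multivariate versions (Fletcher, 2013; Kim et al., 2014) are fitted by local optimization. Matteo, Stöcker and Tavakoli (2026) prove rates on spheres for responses within $\pi/4$ of the base point. Wrapped Gaussian regression models appear in Mallasto and Feragen (2018). Chevallier et al. (2022) develop exponential-wrapped distributions on noncompact spaces and leave the compact case open because of the cut locus. Limit theorems that allow mass near the cut locus (Hotz, Le and Wood, 2024; Pal, 2026) concern Fréchet means and do not recover a wrapped signal. The distribution-free algorithms of Kakade et al. (2011) for generalized linear models need a monotone link, whereas the exponential map oscillates.

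**Table 1.** Guarantees for regression through an exponential map.

| Work | Response space | Spread of responses | Noise | Guarantee |
|---|---|---|---|---|
| Chen et al. (2026) | General manifolds | Convex ball | General | Closed form, coefficient tests |
| Matteo et al. (2026) | Spheres | Radius $\pi/4$ | General | Kernel regression rates |
| This paper | Symmetric, finite $\pi_1$ | Any number of windings | Isotropic Gaussian | Polynomial time, efficient tests |
| This paper | Symmetric, infinite $\pi_1$ | Many windings | Isotropic Gaussian | Non-identifiability, lattice hardness |

We answer the question on all symmetric spaces, a class containing the five manifolds simulated by Chen et al., under the Gaussian tangent noise that they simulate. The mechanism is visible on a sphere. All logarithms of $Y=\mathrm{Exp}_\mu(\theta+\tau\xi)$ lie on one line. That line points roughly along $\theta$, and its angular scatter has order $\tau/|\theta|$. The scatter therefore measures how far the geodesic has travelled. On a circle there is no scatter to measure.

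For a known base point, this paper makes three contributions:

- We prove that the model is globally identifiable exactly when the fundamental group is finite. Wrapping then costs at most a constant factor in Fisher information, at every signal amplitude (Theorem 3.3).
- In that case we give a polynomial-time estimator with the Euclidean rate and efficient coefficient tests, for arbitrary bounded full-rank designs (Theorem 4.1).
- In the remaining case we reduce continuous learning with errors to testing one coefficient (Theorem 4.2).

On spaces of compact type with scalar covariates, the base point may also be unknown, at a polynomial cost in data (Theorem 4.3).

The label construction in Lemma C.1 adapts boosting by branching programs (Mansour and McAllester, 2002) and multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). The hardness proof is a short reduction from Bruna et al. (2021), in the spirit of Song, Zadik and Bruna (2021). The new ingredients are the geometric results in Appendices A and B.

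## 2 Notation and Preliminaries

Let $\mathcal M$ be a fixed connected Riemannian globally symmetric space of dimension $d$. We identify $T_\mu\mathcal M$ with $\mathbb R^d$ and write $\mathrm{Exp}=\mathrm{Exp}_\mu$. Fix $0<\tau_-<\tau_+<\infty$. Positive constants $c,C$ depend only on $\mathcal M,\tau_-,\tau_+$ and may change between occurrences. Given a size parameter $H\ge2$, the symbol $[\eta]$ denotes any quantity of absolute value at most $H^C\eta^c$, with $c\le1$.

**Structure** (Wolf, 2011, §8.3). The universal cover of $\mathcal M$ is $\mathbb R^a\times\mathcal M_-\times\prod_j\mathcal M_j$, where $\mathcal M_-$ has noncompact type and each $\mathcal M_j$ is compact and irreducible. The deck group is a discrete subgroup of $\mathbb R^a\times\prod_jF_j$. Here $F_j$ is the finite group of isometries of $\mathcal M_j$ that commute with its connected isometry group. There are two cases.

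- If $\pi_1(\mathcal M)$ is finite, then $\mathcal M$ covers $\bar{\mathcal M}=\mathbb R^a\times\mathcal M_-\times\prod_j\bar{\mathcal M}_j$, where $\bar{\mathcal M}_j=\mathcal M_j/F_j$. The covering commutes with exponential maps, and $\mathrm{Exp}$ is a diffeomorphism on $\mathbb R^a\times\mathcal M_-$.
- If $\pi_1(\mathcal M)$ is infinite, a power of some deck transformation is a nonzero translation $w$. Then

$$\mathrm{Exp}(x+w)=\mathrm{Exp}(x)\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$

**Flats and roots** (Helgason, 1978, Chapters V and VII). Consider one factor $\bar{\mathcal M}_j$, with tangent space $\mathfrak p$ and connected isotropy group $K$. Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, of dimension $r$. Its images $k\mathfrak a$, $k\in K$, are called *flats*, and they cover $\mathfrak p$. On a sphere they are the lines through the origin.

The restricted roots $\alpha$ form an irreducible root system, and $\mathfrak p=\mathfrak a\oplus\bigoplus_{\alpha>0}\mathfrak p_\alpha$. Put $d_\alpha=\dim\mathfrak p_\alpha$ and $\Delta(x)=\prod_{\alpha>0}\alpha(x)^{d_\alpha}$. Let $\hat\alpha$ be the unit vector dual to $\alpha$, and write $x_\alpha=\langle x,\hat\alpha\rangle$. Call $x\in\mathfrak a$ *regular* if no $\alpha(x)$ lies in $\pi\mathbb Z$. We use three standard facts, with $dk$ the Haar probability measure.

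- **(G1)** Lebesgue measure on $\mathfrak p$ is a multiple of the image of $|\Delta(x)|\,dk\,dx$ under $(k,x)\mapsto kx$. A regular $x$ lies in exactly one flat.
- **(G2)** For each unit vector $e\in\mathfrak p_\alpha$ there is a one-parameter subgroup $k_t$ of $K$ with $k_tx=x+x_\alpha\{(\cos t-1)\hat\alpha+\sin t\,e\}$ for all $x\in\mathfrak a$.
- **(G3)** The set $\Gamma=\{x\in\mathfrak a:\mathrm{Exp}\,x=\mu\}$ is a full lattice, and $\alpha(\Gamma)\subset\pi\mathbb Z$. The torus $A=\mathrm{Exp}\,\mathfrak a\cong\mathfrak a/\Gamma$ is totally geodesic and meets each $K$-orbit in a Weyl-group orbit. At regular points, its tangent space is the normal space of the $K$-orbit. Riemannian volume is a multiple of the image of $\prod_{\alpha>0}|\sin\alpha(x)|^{d_\alpha}dk\,dx$. The only fixed point of $K$ in $\bar{\mathcal M}_j$ is $\mu$.

**Computation.** Apart from linear algebra, our algorithms evaluate only logarithms, densities, scores and integrals on spaces of fixed dimension. These are needed only to inverse-polynomial accuracy, outside events of inverse-polynomial probability. Grid search and quadrature provide this in polynomial time, so we ignore rounding.

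## 3 Regression Beyond the Cut Locus

### 3.1 Model and Estimation

**Definition 3.1 (Wrapped linear model).** The data are independent copies of $(Z,Y)$, where $Z\in\mathbb R^{D\times d}$ and

$$Y=\mathrm{Exp}(\theta+\tau\xi),\qquad \theta=Z^\top\beta,\qquad \xi\sim N(0,\mathrm{Id})\text{ independent of }Z.\tag{2}$$

The ROLS design is the case $\theta=\sum_ja_ju_j+\sum_\ell z_\ell v_\ell$. There $u_j$ is a transported manifold predictor with scalar coefficient $a_j$, and $z_\ell$ is a scalar predictor with tangent coefficient $v_\ell$. We treat $Z$ as observed. The point $\mu$ is the base of the parametrization, and it need not be the Fréchet mean of $Y$.

**Assumption 3.2.** For a known $H\ge2$, we have $D\le H$, $|\beta|\le H$, $\|Z\|_F\le H$ almost surely, and $\Sigma:=\mathbb E ZZ^\top\succeq H^{-1}\mathrm{Id}$. Also $\tau\in[\tau_-,\tau_+]$.

The signal may thus have length $H^2$, and nothing else is assumed about the law of $Z$. On a compact manifold, least squares on principal logarithms has mean squared fitted value at most $\mathrm{diam}(\mathcal M)^2$. It is therefore inconsistent once $\mathbb E|\theta|^2$ exceeds that value.

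Our estimator has three steps.

1. On each compact factor, learn three successive labels for $Z$. The first is a flat that nearly contains $\theta$. The second determines $\theta/\tau$ up to sign. The third approximates $(\theta,\tau)$.
2. Regress the third label on $Z$ by ordinary least squares. On the noncompact factors, use the logarithm of $Y$ as the response.
3. Take a bounded number of Fisher scoring steps, each a weighted least squares fit on fresh data.

### 3.2 Geometric Identifiability

For $\zeta=(\theta,\tau)$, let $P_\zeta$ be the law of $\mathrm{Exp}(\theta+\tau\xi)$ and let $I(\zeta)$ be its Fisher information.

**Theorem 3.3 (Global identifiability).** *The map $\zeta\mapsto P_\zeta$ is injective on $\mathbb R^d\times[\tau_-,\tau_+]$ if and only if $\pi_1(\mathcal M)$ is finite. In that case:*

*(a) $c\,\mathrm{Id}\preceq I(\zeta)\preceq C\,\mathrm{Id}$ for every such $\zeta$.*

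*(b) If $|\theta|,|\theta'|\le H^2$, then $|\zeta-\zeta'|\le H^C\|P_\zeta-P_{\zeta'}\|_{\mathrm{TV}}^c$.*

The proof is in Appendix B. Adding the noise before the exponential map is essential. If isotropic noise is added at the fitted point, as in geodesic regression, the law depends only on $\mathrm{Exp}\,\theta$, and every closed geodesic through $\mu$ causes aliasing.

## 4 Statistical Properties

### 4.1 Convergence Rate and Coefficient Tests

Let $\tilde Z=\mathrm{diag}(Z,1)$. The Fisher information for $(\beta,\tau)$ is $J=\mathbb E[\tilde Z\,I(Z^\top\beta,\tau)\,\tilde Z^\top]$. The efficient covariance $V$ is the $\beta$-block of $J^{-1}$.

**Theorem 4.1 (Efficient inference without an injectivity condition).** *Suppose that $\pi_1(\mathcal M)$ is finite, $\mu$ is known, and model (2) and Assumption 3.2 hold. There is a randomized algorithm that, given $n\ge H^C$ observations, runs in time $n^C$ and returns $\hat\beta$ and $\hat V$ with the following properties.*

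*(a) $\mathbb E[(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)]\le CD/n$.*

*(b) $c\Sigma^{-1}\preceq V\preceq C\Sigma^{-1}$, and $\|\hat V-V\|\le n^{-c}$ with probability at least $1-1/n$.*

*(c) For every matrix $L$ with at most $d$ rows, these being orthonormal, and every convex set $B$,*

$$\Big|\,\mathbb P\big\{\sqrt n\,(L\hat VL^\top)^{-1/2}L(\hat\beta-\beta)\in B\big\}-\mathbb P\{N(0,\mathrm{Id})\in B\}\Big|\le n^{-c}.$$

Part (c) gives $t$-tests of $a_j=0$ and $\chi^2_d$ Wald tests of $v_\ell=0$. The rate in (a) is the minimax rate when the unwrapped response $\theta+\tau\xi$ is observed, and its constant does not depend on the amplitude. Both the number of covariates and the number of windings may grow like a small power of $n$. The proof is in Appendices C and D.

### 4.2 Flat Circles

**Theorem 4.2 (Obstruction).** *Suppose that $\pi_1(\mathcal M)$ is infinite and that $\mu$ and $\tau>0$ are fixed and known.*

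*(a) Some design satisfying Assumption 3.2 makes a zero coefficient and a nonzero coefficient indistinguishable.*

*(b) Let $\theta=\sum_{\ell=0}^qz_\ell v_\ell$ with independent standard normal $z_\ell$. Suppose that a test using $\mathrm{poly}(q)$ time and samples distinguishes $v_0=0$ from $|v_0|=1$ with both error probabilities at most $1/4$, whenever $\sum_{\ell\ge1}|v_\ell|^2\le Cq$. Then a polynomial-time quantum algorithm approximates the worst-case lattice problems GapSVP and SIVP within a polynomial factor.*

Conditioning the covariates in (b) on $|z|\le q$ changes their law negligibly and gives Assumption 3.2 with $H=O(q)$. The two theorems therefore treat the same regime. The proof is in Appendix E.

### 4.3 Unknown Base Point

**Theorem 4.3.** *Let $\mathcal M$ have compact type, let $\theta=\sum_\ell z_\ell v_\ell$, and let Assumption 3.2 hold with $\mu$ unknown. Map the responses and the parameters to $\bar{\mathcal M}$. From $(nH)^C$ additional responses one can compute in polynomial time a point $\hat\mu$ such that, with probability at least $1-1/n$:*

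*(a) $d(\hat\mu,\mu)\le1/n$ in $\bar{\mathcal M}$.*

*(b) The law of the $n$ original observations is within total variation $1/n$ of model (2) on $\bar{\mathcal M}$, with base point $\hat\mu$ and coefficients obtained by parallel transport of the $v_\ell$.*

Transport preserves the hypothesis $v_\ell=0$. The Wald tests of Theorem 4.1, run on $\bar{\mathcal M}$ at $\hat\mu$, thus keep their level up to an extra $2/n$. We do not claim efficiency relative to the enlarged sample. The proof is in Appendix F.

## 5 Conclusions

On symmetric spaces with isotropic Gaussian tangent noise, the cut locus does not limit regression or coefficient testing. The only obstruction is a closed geodesic in the Euclidean factor.

The results establish tractability and are not a practical recipe. Some constants come from compactness, the exponents are not optimized, and we report no experiments. Natural next questions concern anisotropic or non-Gaussian noise, efficient inference with an unknown base point, and manifolds that are not symmetric.

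## A The Law of the Flat

This appendix concerns one factor $\bar{\mathcal M}_j$. Here $\theta$ is the component of the signal in $\mathfrak p$, with $|\theta|\le CH^2$, and $X=\theta+\tau\xi$. Let $\phi_\tau$ be the $N(0,\tau^2\mathrm{Id})$ density on $\mathfrak p$, and put $\phi=\phi_1$.

**Lemma A.1 (A branch-free observation).** *Observing $Y$ is statistically equivalent to observing a pair $(k,x)\in K\times\mathfrak a/\Gamma$ with density*

$$\rho_\zeta(k,x)=c\sum_{\gamma\in\Gamma}|\Delta(x+\gamma)|\,\phi_\tau\big(k(x+\gamma)-\theta\big).\tag{3}$$

*Proof.* A geodesic from $\mu$ is orthogonal to all $K$-orbits that it meets. Indeed, the inner product of its velocity with a Killing field of $K$ is constant and vanishes at $\mu$. If the geodesic ends at $\mathrm{Exp}\,x$ with $x$ regular, then by (G3) it is tangent to $A$ there and so lies in $A$. Hence $\mathrm{Exp}^{-1}(\mathrm{Exp}\,x)=x+\Gamma$.

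Almost surely, then, every logarithm of $Y$ lies in the flat containing $X$. Draw $k$ uniformly among the elements that map $\mathfrak a$ to this flat, and put $x=k^{-1}X\bmod\Gamma$. This uses only $Y$, and $Y=\mathrm{Exp}(kx)$. Formula (3) follows from (G1). ∎

Put $\vartheta=\theta/\tau$. By homogeneity of $\Delta$, the density of $k$ is

$$h_\vartheta(k)=c\int_{\mathfrak a}|\Delta(u)|\,\phi(ku-\vartheta)\,du.$$

The function $\rho_\zeta$ is bounded by $H^C$ and is $H^C$-Lipschitz in all arguments. Derivatives of any fixed order of $h_\vartheta(k)$, in $k$ and $\vartheta$, are bounded by $H^C$. The same holds for the $k$-derivatives of $\int f(x)\rho_\zeta(k,x)\,dx$ when $|f|\le1$.

Write $\vartheta=b+\vartheta^\perp$ with $b\in\mathfrak a$ and $\vartheta^\perp\perp\mathfrak a$. Let $Q_b$ be the probability measure on $\mathfrak a$ with density proportional to $|\Delta(u)|e^{-|u-b|^2/2}$, and let $m(b)$ be its mean.

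Under $Q_b$, the density of $u-b$ is a Gaussian times the absolute value of a polynomial of bounded degree. Such densities form a compact family. So $u-b$ is uniformly sub-Gaussian, and the Jacobian of $m$, which equals $\mathrm{Cov}(Q_b)$, is at least $c\,\mathrm{Id}$. Since $|\Delta|$ is even, $m$ is odd. The top-degree part of $\Delta(b+\cdot)$ does not depend on $b$, so equivalence of norms on polynomials gives $h_b(1)\ge c$ for all $b\in\mathfrak a$.

For $k_t$ as in (G2) and $\vartheta_e=\langle\vartheta,e\rangle$,

$$h_\vartheta(k_t)=h_\vartheta(1)\,\mathbb E_{Q_b}\exp\big(u_\alpha\{(\cos t-1)b_\alpha+\sin t\,\vartheta_e\}\big).\tag{4}$$

The first two derivatives at $t=0$ are

$$h_\vartheta(1)\,m_\alpha\vartheta_e\qquad\text{and}\qquad h_\vartheta(1)\big(\vartheta_e^2\,\mathbb E_{Q_b}u_\alpha^2-b_\alpha m_\alpha\big).\tag{5}$$

Given *rewards* $r_\lambda(\vartheta)$ indexed by labels $\lambda$, call a probability measure $\nu$ on $\{|\vartheta|\le CH^2\}$ **$\eta$-stationary at $\lambda$** if

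$$\int g^2\,(r_{\lambda'}-r_\lambda)\,d\nu\le\eta\tag{6}$$

for all labels $\lambda'$ and all polynomials $g$ of degree at most two with coefficients in $[-1,1]$. By scaling, (6) then holds with $[\eta]$ on the right for coefficients up to $H^C$. We may therefore use $\theta$ and $\vartheta$ interchangeably as the variable.

**Lemma A.2 (A stationary flat contains the signal).** *If $\nu$ is $\eta$-stationary at $k=1$ for the rewards $r_k(\vartheta)=h_\vartheta(k)$, then $\int|\vartheta^\perp|\,d\nu=[\eta]$.*

*Proof.* Fix a unit vector $e\in\mathfrak p_\alpha$, abbreviate $h=h_\vartheta(1)$, and put $F_g(t)=\int g^2h_\vartheta(k_t)\,d\nu$. This function has three derivatives bounded by $H^C$, and $F_g(t)\le F_g(0)+[\eta]$. Taylor's formula at $\pm t$, with $t$ a small power of $\eta$, gives $F_g'(0)=[\eta]$ and $F_g''(0)\le[\eta]$.

Apply the first bound to $g=1\pm b_\alpha\vartheta_e$ and subtract. By (5),

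$$\int b_\alpha m_\alpha\,\vartheta_e^2\,h\,d\nu=[\eta].$$

Apply the second bound to $g=\vartheta_e$ and add the last display. This gives $\int\vartheta_e^4\,(\mathbb E_{Q_b}u_\alpha^2)\,h\,d\nu\le[\eta]$. Since $\mathbb E_{Q_b}u_\alpha^2\ge c$, the Cauchy–Schwarz inequality yields $\int\vartheta_e^2h\,d\nu=[\eta]$.

Finally, take $g=\vartheta_e$ in (6) and average over $\lambda'=k\in K$. As $\int h_\vartheta(k)\,dk=1$,

$$\int\vartheta_e^2\,d\nu\le\int\vartheta_e^2h\,d\nu+[\eta]=[\eta].$$

Sum over orthonormal bases of the spaces $\mathfrak p_\alpha$. ∎

For $b\in\mathfrak a$, define the symmetric matrices

$$S(b)=\tfrac12\{b\,m(b)^\top+m(b)\,b^\top\},\qquad\Lambda(b)=bb^\top-\tfrac12|b|^2\,\mathrm{Id}.$$

**Lemma A.3 (Monotonicity within a flat).** *There is a fixed matrix-valued linear combination $\mathcal D$ of second derivatives at $1\in K$ such that $\mathcal Dh_b=h_b(1)S(b)$ for all $b\in\mathfrak a$. Moreover,*

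$$\langle\Lambda(b)-\Lambda(b'),\,S(b)-S(b')\rangle\ge c\,\min_\pm|b\pm b'|^4.\tag{7}$$

*Proof.* By (5), the second derivative of $h_b(k_t)$ at zero is $-h_b(1)\,\hat\alpha^\top S(b)\hat\alpha$. So the first claim holds if the squares of the roots span the quadratic forms on $\mathfrak a$. For distinct simple roots $\alpha,\alpha'$, let $\sigma$ be the sum of the simple roots along the Dynkin path joining them. Then

$$2\alpha\alpha'=\sigma^2-(\sigma-\alpha)^2-(\sigma-\alpha')^2+(\sigma-\alpha-\alpha')^2.$$

Each squared form is a root or zero, being a sum over a connected subdiagram. This proves the spanning property.

Put $m=m(b)$, $m'=m(b')$ and $\varphi=\langle b,m\rangle+\langle b',m'\rangle$. Expanding shows that the left side of (7) equals

$$\tfrac12(|b|^2+|b'|^2)\,\varphi-\langle b,b'\rangle\big(\langle m,b'\rangle+\langle m',b\rangle\big).$$

The map $m(\cdot)$ is odd and monotone, so $\langle m\pm m',b\pm b'\rangle\ge0$. Hence $|\langle m,b'\rangle+\langle m',b\rangle|\le\varphi$, and the display is at least $\frac12\varphi\min_\pm|b\pm b'|^2$. Strong monotonicity gives $\varphi\ge c(|b|^2+|b'|^2)\ge c\min_\pm|b\pm b'|^2$. ∎

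## B Proof of Global Identifiability (Theorem 3.3)

If $\pi_1(\mathcal M)$ is infinite, (1) gives $P_{\theta+w,\tau}=P_{\theta,\tau}$. Assume that it is finite. It suffices to prove (a) and (b), since (b) implies injectivity.

The upper bound in (a) holds because $Y$ is a function of a Gaussian vector. Mapping to $\bar{\mathcal M}$ cannot increase information or total variation. The components of the image are independent, so their informations add. Both claims are elementary for the Gaussian component on $\mathbb R^a\times\mathcal M_-$. We may therefore work on one compact factor.

**Lemma B.1 (No cancellation).** *Let $F=g_1\phi_\tau(\cdot-b)+g_2\phi_{\tau'}(\cdot-b)$ be a nonzero function on $\mathfrak a$, with polynomials $g_1,g_2$. For any signs $\epsilon_\gamma=\pm1$, the function $\sum_{\gamma\in\Gamma}\epsilon_\gamma F(x+\gamma)$ vanishes on no nonempty open set.*

*Proof.* The sum is real analytic, so otherwise it would vanish everywhere. Then $\hat F\hat\epsilon=0$, where $\hat\epsilon$ is the Fourier transform of $\sum\epsilon_\gamma\delta_{-\gamma}$. This nonzero distribution is periodic under the dual lattice $\Gamma^*$. Thus $\hat F$ vanishes on a whole coset $\lambda_0+\Gamma^*$.

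Up to a unimodular factor, $\hat F$ is a sum of at most two nonzero polynomials times centered Gaussians of distinct widths. Take the polynomial attached to the more slowly decaying Gaussian. Choose $0\ne\lambda_1\in\Gamma^*$ at which its top-degree part is nonzero. That term dominates at $\lambda_0+j\lambda_1$ for large integers $j$, a contradiction. ∎

Fix a small ball $U$ of regular points in $\mathfrak a$. Since $\alpha(\Gamma)\subset\pi\mathbb Z$, each $\Delta(x+\gamma)$ has a constant sign $\epsilon_\gamma$ for $x\in U$. Hence, for every polynomial $g$ of degree at most two, every $b\in\mathfrak a$ and every $\tau\in[\tau_-,\tau_+]$,

$$\int_{\mathfrak a/\Gamma}\Big|\sum_\gamma\big(|\Delta|\,g\,\phi_\tau(\cdot-b)\big)(x+\gamma)\Big|\,dx\ \ge\ c\int_{\mathfrak a}|\Delta g|\,\phi_\tau(\cdot-b).\tag{8}$$

To see that $c$ is uniform, translate by a lattice vector so that $b$ lies in a compact fundamental domain. This changes only the polynomial $\Delta g$ and the signs. Normalize the integral on the right to one. The polynomial, $b$, $\tau$ and the sign sequence now range over a compact set, with the product topology on signs. The $L^1(U)$ norm of the signed sum is continuous on this set, and it is positive by Lemma B.1.

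**Proof of (a).** Let $G_\zeta(X)$ be the Gaussian score, a quadratic polynomial in $X$. Differentiate (3) in a unit direction $v$ of $\zeta$. For fixed $k$, the result has the form in (8), with $g(y)=\langle v,G_\zeta(ky)\rangle$. Integrating (8) over $k$ and using (G1) gives

$$\|\partial_v\rho_\zeta\|_1\ge c\,\mathbb E|\langle v,G_\zeta(X)\rangle|\ge c.$$

By Cauchy–Schwarz, $v^\top I(\zeta)v\ge\|\partial_v\rho_\zeta\|_1^2\ge c$. ∎

The curve $\tau\mapsto\rho_{0,\tau}$ in $L^1$ is continuously differentiable. It has nonzero derivative by the last display and is injective by Lemma B.1. Compactness therefore gives

$$\|\rho_{0,\tau}-\rho_{0,\tau'}\|_1\ge c\,|\tau-\tau'|.\tag{9}$$

**Proof of (b).** Let $\eta=\|\rho_\zeta-\rho_{\zeta'}\|_1$. For $|f|\le1$, the function $k\mapsto\int f(\rho_\zeta-\rho_{\zeta'})\,dx$ has $L^1$ norm at most $\eta$ and derivatives bounded by $H^C$. It is therefore $[\eta]$ pointwise. By finite differences, so is each derivative of fixed order along a subgroup $k_t$.

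*Step 1: the ratio $\theta/\tau$, up to sign.* Rotate both parameters so that $h_\vartheta$ is maximal at $1$. Lemma A.2, applied to a point mass with zero error, gives $\vartheta=b\in\mathfrak a$. The point mass at $\vartheta'=\theta'/\tau'$ is $[\eta]$-stationary at $1$, so $\vartheta'$ is within $[\eta]$ of some $b'\in\mathfrak a$.

Comparing values at $1$ and values of $\mathcal D$ gives $S(b)-S(b')=[\eta]$. By (7), $b'=\pm b+[\eta]$. At a cost of $[\eta]$, assume that $\vartheta'=\pm b$. The two latent vectors are then distributed as $\kappa(b+\xi)$ and $\kappa'(b+\xi)$, where $\kappa=\tau$ and $\kappa'=\pm\tau'$.

*Step 2: the signed scale.* Choose a root with $|b_\alpha|\ge c|b|$, and put $a=2|\alpha|$. The function $f(x)=e^{2i\alpha(x)}$ is $\Gamma$-periodic. Put $\psi(v)=e^{ia\kappa v}-e^{ia\kappa'v}$. As in (4),

$$\int f\,(\rho_\zeta-\rho_{\zeta'})(k_t,x)\,dx=h_b(1)\,\mathbb E_{Q_b}\big[\psi(u_\alpha)\,e^{(\cos t-1)b_\alpha u_\alpha}\big].$$

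The derivatives in the variable $\cos t-1$ at zero are fixed linear combinations of derivatives in $t$. So, for each fixed $j\ge0$,

$$b_\alpha^j\,\mathbb E_{Q_b}[u_\alpha^j\,\psi(u_\alpha)]=[\eta].\tag{10}$$

Let $\psi_0(v)=\psi(b_\alpha+v)$ and $N=|\psi_0(0)|+|\psi_0'(0)|$. Since $|\psi_0'-ia\kappa\psi_0|=a|\kappa-\kappa'|$, we have $N\ge c|\kappa-\kappa'|$. Also $\psi_0$ solves $(\partial-ia\kappa)(\partial-ia\kappa')\psi_0=0$, so $|\psi_0^{(j)}(0)|\le C^jN$.

Take $L^2$ norms under the law of $v=u_\alpha-b_\alpha$. These laws form a compact family, and so do the solutions with $N=1$. Hence $\|\psi_0\|_2\ge cN$. By uniform sub-Gaussianity, there is a constant $j_0$ such that the Taylor polynomial $T$ of $\psi_0$ of degree $j_0$ satisfies $\|\psi_0-T\|_2\le\|\psi_0\|_2/2$. Consequently,

$$|\mathbb E[\bar T\psi_0]|\ge\tfrac12\|\psi_0\|_2^2\ge cN^2.$$

As a polynomial in $u_\alpha$, $\bar T$ has coefficients at most $H^CN$. Combining this with (10) gives

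$$\min(1,|b|)^{j_0}\,|\kappa-\kappa'|=[\eta].$$

Thus $\kappa-\kappa'=[\eta]$ or $b=[\eta]$. In the first case, $\zeta-\zeta'=[\eta]$ directly. In the second, $\theta$ and $\theta'$ are $[\eta]$, so $\|\rho_{0,\tau}-\rho_{0,\tau'}\|_1=[\eta]$, and (9) finishes the proof. ∎

## C A Polynomial-Time Pilot Estimator

A *label* is a function of $Z$ and of independent auxiliary randomness. The next lemma achieves (6) without knowledge of $\beta$.

**Lemma C.1 (Stationary labels).** *Let $\lambda_0$ be a given label with $N$ values. For each of its values, let $r_\lambda(\theta)$ be rewards that are $H^C$-Lipschitz in $\lambda$. Assume, for every $\varepsilon\in(0,1)$, that:*

- *the index set has an $\varepsilon$-net of size $(H/\varepsilon)^C$;*
- *there are known statistics $\hat r_\lambda(Y)$, bounded by $(H/\varepsilon)^C$, whose means under $P_{\theta,\tau}$ are within $\varepsilon$ of $r_\lambda(\theta)$.*

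*With $(NH/\eta)^C$ time and samples, and failure probability $e^{-1/\eta}$, one can construct a label $\lambda$ with $(H/\eta)^C$ values and the following property. Outside a set of values of $(\lambda_0,\lambda)$ of probability $\eta$, the conditional law of $\theta$ given $(\lambda_0,\lambda)$ is $\eta$-stationary at $\lambda$.*

*Proof.* Take $\varepsilon=\eta/H^C$. It suffices to obtain (6) with $\eta/2$ for the means of the $\hat r_\lambda$, with $\lambda,\lambda'$ in a net $\mathcal L$.

Let $\Phi(Z)$ list the monomials of degree at most two in the entries of $Z$, scaled so that $|\Phi|\le1$. Every admissible $g(\theta)$ equals $\langle v,\Phi(Z)\rangle$ for some $|v|\le H^C$.

Start with a constant label $\lambda$. In each round, use fresh data to estimate, within $\eta_1$ in operator norm, all the matrices

$$B_{l_0,l,l'}=\mathbb E\big[\mathbf 1\{\lambda_0=l_0,\ \lambda=l\}\,\Phi\Phi^\top\,\{\hat r_{l'}(Y)-\hat r_l(Y)\}\big].$$

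Suppose that one estimate has an eigenvalue at least $2\eta_1$, with unit eigenvector $v$. Append this rule to the definition of $\lambda$: when the current labels are $(l_0,l)$, change $l$ to $l'$ with probability $\langle v,\Phi(Z)\rangle^2$. The rule increases $\mathbb E\,\hat r_\lambda(Y)$ by $v^\top B_{l_0,l,l'}v\ge\eta_1$.

The procedure therefore stops within $2\sup|\hat r|/\eta_1$ rounds. At that point all the matrices are at most $3\eta_1\mathrm{Id}$. Discard the pairs $(l_0,l)$ of probability below $\eta/(N|\mathcal L|)$, which have total probability at most $\eta$. For the others, divide by their probability and use that $Y$ is independent of the labels given $Z$. This gives (6) when $\eta_1=\eta^2/(H^CN|\mathcal L|)$. Hoeffding's inequality and a union bound give the sample size. ∎

**Proposition C.2.** *In the setting of Theorem 4.1, $(H/\eta)^C$ time and samples suffice to estimate $(\beta,\tau)$ within $[\eta]$, except with probability $Ce^{-1/\eta}$.*

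*Proof.* On each compact factor we apply Lemma C.1 three times, each time taking the earlier labels as $\lambda_0$.

We use one averaging principle throughout. Suppose that, conditionally on a typical value of the labels, a mean error $\varepsilon$ from the previous stage gives a mean error $[\eta+\varepsilon]$. If $\varepsilon$ averages to $[\eta]$, then by Jensen's inequality the new error also averages to $[\eta]$. Exceptional values contribute at most $H^C\eta$.

*Stage 1: the flat.* Use labels $k\in K$ and rewards $h_\vartheta(k)$. A suitable statistic is the indicator that the observed group element falls in a small ball around $k$, divided by the Haar measure of that ball. Lemma A.2, after rotation, shows that the label $k_0$ satisfies $\mathbb E\,\mathrm{dist}(\vartheta,k_0\mathfrak a)=[\eta]$.

*Stage 2: the signal up to sign.* Given $k_0$, rotate by $k_0^{-1}$. The labels are symmetric matrices $S'$ in a ball of radius $H^C$ containing all the $S(b)$ in question. The rewards are

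$$r_{S'}(\vartheta)=2\langle S',\mathcal Dh_\vartheta\rangle-|S'|^2h_\vartheta(1).$$

Finite differences of the Stage 1 statistics estimate them.

Let $\nu$ be stationary at $S_0$ and have mean distance $\varepsilon$ from $\mathfrak a$. By the Lipschitz bounds, its projection to $\mathfrak a$ is $\eta'$-stationary with $\eta'=[\eta+\varepsilon]$. Replace $\nu$ by this projection and write $h(b)=h_b(1)$. Lemma A.3 gives

$$r_{S'}(b)=h(b)\{|S(b)|^2-|S(b)-S'|^2\}.$$

For a given $g$, take $S'$ in (6) to be the mean of $S(b)$ under the weights $g^2h\,d\nu$. Then $|S'-S_0|^2\int g^2h\,d\nu\le[\eta']$, so $\int g^2h\,(S-S_0)\,d\nu=[\eta']$. Applying this to $1\pm g$ and subtracting gives

$$\int g\,h\,(S-S_0)\,d\nu=[\eta']$$

for all quadratic $g$ with bounded coefficients.

Now integrate (7) against $h(b)h(b')\,d\nu(b)\,d\nu(b')$. The entries of $\Lambda$ are quadratic, so the left side is $[\eta']$ by the last display. Since $h\ge c$, there is a point $b_0$ in the support of $\nu$ with $\int\min_\pm|b\pm b_0|\,d\nu=[\eta']$. Thus, given the first two labels, $\theta$ is close to one of two points $\pm\theta_0$, with overall mean error $[\eta]$. The algorithm does not need to know $\theta_0$.

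*Stage 3: the sign and the noise level.* Use labels $\zeta'=(\theta',\tau')$ with $|\theta'|\le H^2$ and $\tau'\in[\tau_-,\tau_+]$. The statistic $2\rho_{\zeta'}(k,x)-\|\rho_{\zeta'}\|_2^2$ has mean

$$r_{\zeta'}(\theta)=\|\rho_{\theta,\tau}\|_2^2-\|\rho_{\theta,\tau}-\rho_{\zeta'}\|_2^2.$$

Let $\nu$ be stationary at $\zeta_0$. Round it to $\{\pm\theta_0\}$, which changes $\eta$ to $\eta'=[\eta+\varepsilon]$ as before. Put $E=\int\|\rho_{\theta,\tau}-\rho_{\zeta_0}\|_2^2\,d\nu$.

In (6), take $g=\langle\theta,\theta_0\rangle\pm|\theta_0|^2$ and $\zeta'=(\pm\theta_0,\tau)$. Adding the two inequalities gives $|\theta_0|^4E=[\eta']$. Taking instead $g=1$ and $\zeta'=(\theta_0,\tau)$ gives $E\le[\eta']+H^C|\theta_0|^2$. Together these imply $E=[\eta']$. Theorem 3.3(b), applied on this factor, gives $\int|(\theta,\tau)-\zeta_0|\,d\nu=[\eta']$.

*Least squares.* Form $W\in\mathbb R^d$ from the third labels on the compact factors and the logarithm of $Y$ on $\mathbb R^a\times\mathcal M_-$. Then $\mathbb E\,|\mathbb E[W\mid Z]-Z^\top\beta|=[\eta]$. Hence $\Sigma^{-1}\mathbb E[ZW]=\beta+[\eta]$.

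The vector $W$ is a bounded vector plus Gaussian noise. So ordinary least squares on $(H/\eta)^C$ fresh observations has error $[\eta]$ with the required probability. Estimate $\tau$ by averaging the last coordinate of the third label on one compact factor. If there is no compact factor, the model is Gaussian linear regression and the residual variance suffices. ∎

## D Proof of Efficient Inference (Theorem 4.1)

We use the classical one-step argument with sample splitting. The score of $P_\zeta$ is $s_\zeta(Y)=\mathbb E_\zeta[G_\zeta(X)\mid Y]$. Its derivative in $\zeta$ is $\mathbb E_\zeta[\nabla G_\zeta\mid Y]+\mathrm{Cov}_\zeta(G_\zeta\mid Y)$. By conditional Jensen, both have moments of every order bounded uniformly in $\zeta$. In particular, $I(\zeta)$ is $C$-Lipschitz.

For $|\zeta-\tilde\zeta|\le c$, the Gaussian likelihood ratio of $\zeta$ to $\tilde\zeta$ equals $1+\langle\zeta-\tilde\zeta,G_{\tilde\zeta}\rangle$, up to an $L^2$ error $C|\zeta-\tilde\zeta|^2$. Hence

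$$\mathbb E_\zeta s_{\tilde\zeta}=I(\tilde\zeta)(\zeta-\tilde\zeta)+O(|\zeta-\tilde\zeta|^2),\qquad\mathrm{Cov}_\zeta\,s_{\tilde\zeta}=I(\zeta)+O(|\zeta-\tilde\zeta|),\tag{11}$$

and each moment of $s_{\tilde\zeta}$ under $P_\zeta$ is uniformly bounded. Theorem 3.3(a) shows that $J$ lies between constant multiples of $\mathrm{diag}(\Sigma,1)$. This proves the first assertion of (b).

Let $\omega=(\beta,\tau)$. Take an estimate $\tilde\omega$ with error $e\le H^{-C}$, with its last coordinate clipped to $[\tau_-,\tau_+]$. On a fresh batch of size $N$, put $\tilde\zeta_i=\tilde Z_i^\top\tilde\omega$ and

$$\hat J=\frac1N\sum_i\tilde Z_iI(\tilde\zeta_i)\tilde Z_i^\top,\qquad\omega^+=\tilde\omega+\hat J^{-1}\frac1N\sum_i\tilde Z_is_{\tilde\zeta_i}(Y_i).$$

Conditionally on the earlier data, the vectors $U_i=\tilde Z_i\{s_{\tilde\zeta_i}(Y_i)-\mathbb E[s_{\tilde\zeta_i}(Y_i)\mid Z_i]\}$ are independent, identically distributed and centered. By (11), their covariance is $J+O(H^Ce)$.

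Let $N\ge n^{0.9}/2$. Rosenthal's and Markov's inequalities with a high fixed moment show that, with probability at least $1-n^{-3}$,

$$|\bar U|\le H^CN^{-0.49},\qquad\|\hat J-J\|\le H^C(e+N^{-0.49}).$$

On this event, (11) gives

$$\omega^+-\omega=\hat J^{-1}\bar U+O(H^Ce^2).\tag{12}$$

Run Proposition C.2 on $\lfloor n^{0.9}\rfloor$ observations, with $\eta$ a small negative power of $n$. If $n$ exceeds a large enough power of $H$, the error is $n^{-c}$, and every factor $H^C$ below is smaller than any prescribed fixed power of $n$. By (12), a bounded number of batches of size $\lfloor n^{0.9}\rfloor$ reduces the error to $n^{-0.4}$.

Use the remaining $N=n-O(n^{0.9})$ observations for one last step. Let $\hat\omega$ be the result and $\hat V$ the $\beta$-block of $\hat J^{-1}$. If $|\hat\beta|>2H$ or a matrix inversion fails, return $\hat\beta=0$ and $\hat V=\mathrm{Id}$. With probability at least $1-n^{-2}$,

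$$\hat\omega-\omega=J^{-1}\bar U+O(n^{-3/4}),\qquad\|\hat V-V\|\le n^{-1/3}.$$

This proves (b). Taking second moments bounds the risk by $C\,\mathrm{tr}(\Sigma V)/n+H^Cn^{-1.4}\le CD/n$, which proves (a).

For (c), we use the bound of Bentkus (2003). In a fixed dimension, a standardized sum of $N$ independent, identically distributed vectors differs from the standard normal law on convex sets by at most $C\,\mathbb E|\text{standardized summand}|^3/\sqrt N$. Applied conditionally to the $\beta$-part of $J^{-1}U_i$ multiplied by $L$, it gives an error $H^Cn^{-1/2}$.

The remainder, the change of covariance and the ratio $N/n$ perturb the standardized statistic by at most $n^{-c}$, outside an event of probability $n^{-c}$. The boundary of a convex set has a $\delta$-neighborhood of Gaussian measure at most $C\delta$. This proves (c). ∎

## E Proof of the Obstruction (Theorem 4.2)

Let $w$ be as in (1). For (a), take one scalar covariate uniform on $\{-1,1\}$. The coefficients $v=0$ and $v=w$ give the same joint law.

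For (b), we use Theorem 1.1 of Bruna et al. (2021) with the following parameters. One receives independent pairs $(z,y)$ with $z\sim N(0,\mathrm{Id}_q/2\pi)$ and must distinguish two cases.

- In the first, $y=2\sqrt q\,\langle z,u\rangle+e\bmod1$, where $u$ is a hidden uniform unit vector and $e\sim N(0,1/(2\pi q^2))$.
- In the second, $y$ is uniform on $\mathbb R/\mathbb Z$ and independent of $z$.

A polynomial-time distinguisher gives a polynomial-time quantum algorithm that approximates GapSVP and SIVP within a polynomial factor.

Draw one fair bit $B$. For each pair, draw $z_0\sim N(0,1)$ and $\epsilon\sim N(0,\tau^2\mathrm{Id}-ww^\top/(2\pi q^2))$. This covariance is positive definite for large $q$. Give the test the covariates $(z_0,\sqrt{2\pi}\,z)$ and the response

$$Y=\mathrm{Exp}\big(yw+Bz_0\,w/|w|+\epsilon\big),$$

which is well defined by (1).

In the first case this is exactly model (2), with $v_0=Bw/|w|$ and $v_\ell=\sqrt{2q/\pi}\,u_\ell w$. The test recovers $B$ with probability at least $3/4$. In the second case, $y+Bz_0/|w|$ is uniform modulo one and independent of $(B,z_0,z)$. The data are then independent of $B$, so the test recovers it with probability $1/2$. Checking whether it does so distinguishes the two cases. ∎

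## F Proof of Base-Point Recovery (Theorem 4.3)

We work on each factor $\bar{\mathcal M}_j$ separately. The following bounds are uniform in $|\theta|\le H^2$, so they also hold for the marginal law of $Y$.

*Mass near $\mu$.* Rotate $\theta$ into $\mathfrak a$. There is $\gamma\in\Gamma$ within distance $C$ of $\theta$ with $\Delta(\gamma)\ne0$, because a nonzero polynomial cannot vanish on a lattice box whose sides exceed its degree. Then all $|\alpha(\gamma)|\ge\pi$. The corresponding term of (3) is at least $c$ for $|x|\le c$ and $k$ within $H^{-2}$ of $1$. Hence, for $t\le c$,

$$\mathbb P\{d(Y,\mu)\le t\}\ge H^{-C}t^r.$$

*Mass elsewhere.* Let $s=d(y,\mu)>0$. We claim that

$$\mathbb P\{d(Y,y)\le2t\}\le H^Ct^{r+1}/s.$$

Suppose that $x$ is regular and that the orbit of $\mathrm{Exp}\,x$ meets the ball $B(y,2t)$. A shortest geodesic from $\mathrm{Exp}\,x$ to $Ky$ is normal to the orbits, so it lies in $A$. Thus $x$ is within $2t$ of the finite set $Ky\cap A$, and such $x$ have measure at most $Ct^r$. Since $\rho_\zeta\le H^C$, this proves the claim when $s\le Ct$.

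If $s>Ct$, the orbit of $\mathrm{Exp}\,x$ is connected and has diameter at least $cs$. Near $\mu$ this holds because $K$ fixes no nonzero tangent vector. Elsewhere it holds by (G3) and compactness. The orbit therefore contains at least $cs/t$ disjoint balls of radius $4t$, all of equal invariant mass. So $\{k:\mathrm{Exp}(kx)\in B(y,2t)\}$ has Haar measure at most $Ct/s$, and the claim follows.

*The estimator.* Among the points of a $t$-net, choose $\hat\mu$ whose ball of radius $2t$ contains the most responses. With $(H/t)^C$ responses, the two mass bounds and Hoeffding's inequality give $\delta:=d(\hat\mu,\mu)\le H^Ct$ with probability at least $1-t$.

*Changing the base point.* The transvection along the shortest geodesic from $\mu$ to $\hat\mu$ moves every point by at most $C\delta$. It carries model (2) at $\mu$ to model (2) at $\hat\mu$ with parallel-transported coefficients.

By (G3), the density of $Y$ with respect to volume is

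$$c\,\rho_\zeta(k,x)\Big/\prod_{\alpha>0}|\sin\alpha(x)|^{d_\alpha}.$$

Its gradient is at most $(H/\varepsilon)^C$ where all $|\sin\alpha(x)|\ge\varepsilon/2$. The event that some $|\sin\alpha(x)|<\varepsilon$ has probability at most $H^C\varepsilon$. For $\delta\le c\varepsilon$, the transvection therefore changes the law of one response by at most $H^C\varepsilon+\delta(H/\varepsilon)^C$ in total variation.

Choose $\varepsilon$, and then $t$, to be sufficiently large negative powers of $nH$. Summing over the factors and the $n$ observations proves both assertions. ∎
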